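# A sharp limit for identifying interactions in the Cox model with binary covariates and the heredity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle properties in the Cox model are usually proved by assuming that the information matrix is well conditioned. For the heredity-constrained adaptive Lasso of Wang, Shen and Thall (2014), we show that this assumption admits only boundedly many true interactions when the covariates have bounded fourth moments. We then determine what is possible without it. Let the $p$ covariates be independent symmetric signs, let censoring be independent with bounded follow-up, and leave the baseline hazard unspecified apart from bounds on its integral. Suppose that nonzero coefficients have absolute values in $[b,B]$ and that each covariate interacts with at most $D$ others. If $B$ is fixed, $b\to0$ and $p/b=n^{o(1)}$, the minimax probability of selecting a wrong model jumps from 0 to 1 at $D=(\log n)^2/(4B^2)$. Below this threshold, the heredity-constrained adaptive Lasso has the oracle property once its weights are raised to a sufficiently large power. Above it, the baseline hazard can conceal interactions from every procedure.

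*Keywords:* Adaptive Lasso; Fisher information; Minimax lower bound; Oracle property; Variable selection

## 1. Introduction

The Cox (1972) model with two-way interactions relates an event time $T$ to covariates $X=(X_1,\ldots,X_p)$ through the hazard

$$h(t\mid X)=h_0(t)\exp\{g(X)\},\qquad g(x)=\sum_j\beta_jx_j+\sum_{j<k}\alpha_{jk}x_jx_k, \tag{1}$$

where $h_0$ is unknown. In searches for treatment–biomarker or gene–gene interactions, the covariates are often binary. The selected model is commonly required to obey strong heredity, meaning that $\alpha_{jk}\ne0$ implies $\beta_j\beta_k\neq0$.

Wang et al. (2014), extending Choi et al. (2010), enforce heredity by writing $\alpha_{jk}=\gamma_{jk}\beta_j\beta_k$ and penalizing $\beta$ and $\gamma$ adaptively. Their Theorem 2 states an oracle property for $p=o(n^{1/5})$, and they ask whether this condition can be relaxed. The theorem assumes that the information matrix of the nonzero parameters has eigenvalues bounded away from zero.

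Assumptions of this kind are standard. Cai et al. (2005) and Bradic et al. (2011) bound the eigenvalues of the information. Huang et al. (2013) express their bounds through compatibility factors of the Hessian, and Kong and Nan (2014) bound the $L_1$ norm of the coefficients. Ye et al. (2022) obtain exact asymptotics for Gaussian covariates. For linear regression under heredity, minimax rates are known and call for only polynomially many observations (She et al., 2018; Ye and Yang, 2019). To our knowledge, it has not been determined how many interactions of bounded size can be identified in (1), even for independent binary covariates.

We first show that, for covariates with bounded fourth moments, the eigenvalue condition of Wang et al. (2014) keeps the number of true interactions bounded. An extension to growing numbers of interactions must therefore drop it. We replace it by direct assumptions: independent symmetric binary covariates, independent censoring with bounded follow-up, a baseline hazard with controlled integral, and coefficients bounded by $B$. Let each covariate have at most $D$ interaction partners. The critical sample size is then $\exp\{(2+o(1))B\sqrt D\}$, provided that $p$ grows, and the smallest permitted coefficient tends to zero, more slowly than any power of $n$. In particular, if all pairs may interact, the largest feasible dimension is $p\sim(\log n)^2/(4B^2)$.

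The closest earlier result concerns a different model. Santhanam and Wainwright (2012) showed that selecting an Ising model takes a number of samples exponential in the $L_1$ norm of the interactions at a vertex, with different constants in their upper and lower exponents. We borrow their device of deleting one edge from a clique. Their hard distributions concentrate on a few configurations. Here the covariates are uniform, and the difficulty comes from the baseline hazard and the censoring. The mechanism is related to interactions removable by a transformation (Tukey, 1949), to confounding of scale with an unknown transformation (Bickel and Doksum, 1981), and to monotone partial likelihood (Bryson and Johnson, 1981).

## 2. Model class and adaptive Lasso with the strong heredity constraint

We observe $n$ independent copies of $(X,\min(T,C),\delta)$, where $C$ is the censoring time and $\delta=1\{T\le C\}$. Let $Z=z(X)$ collect the $q=p(p+1)/2$ terms $X_j$ and $X_jX_k$. Put $\eta=(\beta,\alpha)$, so that $g=\eta^Tz$, and let $A(\eta)$ be the support of $\eta$. The information matrix (Andersen and Gill, 1982) is

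$$I(\eta)=E[\delta\{Z-e(T)\}^{\otimes2}],\qquad e(t)=E(Z\mid T=t,\delta=1).$$

Equivalently,

$$v^TI(\eta)v=\min_\phi E[\delta\{v^TZ-\phi(T)\}^2]. \tag{2}$$

Fix $B>0$ and let $p\ge2$. Let $\Theta(p,D,b)$ be the set of $\eta$ that obey strong heredity, whose nonzero entries have absolute values in $[b,B]$, and for which each $j$ has at most $D$ indices $k$ with $\alpha_{jk}\ne0$.

Except where stated otherwise, we assume conditions (C1)–(C3) of Appendix 1. They require that $X$ be uniform on $\{-1,1\}^p$, that $C$ be independent and bounded, and that the cumulative baseline hazard $\Lambda_0$ over follow-up be of order one. A *model in* $\Theta(p,D,b)$ is a vector $\eta$ in this set together with a baseline hazard satisfying (C3). Under (C1), the entries of $Z$ are centered and orthonormal.

Let $l_n(\eta)$ be the log partial likelihood and $\tilde\eta$ its maximizer. Put $\tilde\gamma_{jk}=\tilde\alpha_{jk}/(\tilde\beta_j\tilde\beta_k)$. For $\theta=(\beta,\gamma)$, define $\eta(\theta)$ by $\alpha_{jk}=\gamma_{jk}\beta_j\beta_k$, and let

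$$Q_n(\theta)=-l_n\{\eta(\theta)\}+\lambda_\beta\log n\sum_j\frac{|\beta_j|}{|\tilde\beta_j|^\nu}+\lambda_\gamma\log n\sum_{j<k}\frac{|\gamma_{jk}|}{|\tilde\gamma_{jk}|^\nu}. \tag{3}$$

We fix $\beta_j=0$ if $\tilde\beta_j=0$, and $\gamma_{jk}=0$ if $\tilde\alpha_{jk}\tilde\beta_j\tilde\beta_k=0$. The criterion of Wang et al. (2014) has $\nu=1$, and general powers go back to Zou (2006). We write $\hat\theta$ for a global minimizer of (3) and $\hat\eta=\eta(\hat\theta)$.

## 3. Theoretical limits of interaction selection

We begin with the eigenvalue condition. Let $A=A(\eta)$, and let $\Gamma$ be the Jacobian of $\eta_A$ with respect to the nonzero components of $\theta$. The information for those components is $\mathcal I_a=\Gamma^TI_{AA}\Gamma$. Condition (6) of Wang et al. (2014) requires $\lambda_{\min}(\mathcal I_a)$ to stay above a positive constant. Theorem 1, proved in Appendix 2, does not use (C1)–(C3).

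**Theorem 1.** *Consider model (1) with $E\|Z\|^2<\infty$ and with $C$ independent of $T$ given $X$.*

(i) *We have $\eta^TI(\eta)\eta\le\pi^2/6$.*

(ii) *If $\eta$ obeys strong heredity and has $s\ge1$ nonzero interactions, and $E(X_j^2X_k^2)\le m_4$ for all $j<k$, then*

$$\lambda_{\min}(\mathcal I_a)\le\left(\frac{\pi^4m_4}{72s}\right)^{1/3}.$$

Part (i) follows quickly from the classical representation of (1) as a transformation model (see Doksum, 1987), and we claim no priority for it. Part (ii) shows that, under condition (6), the number of true interactions cannot grow with $n$.

The next result limits what any method can achieve once that condition is removed. Here $P_i$ is the law of the whole sample under model $i$, and TV is total variation distance. The models are described in Section 4, and the proof is in Appendix 3.

**Theorem 2.** *Assume (C1)–(C3) and fix an integer $L\ge1$. There are constants $c_1$ and $D_0$, depending only on $L$, $B$ and the law of $C$, such that the following holds whenever $D_0\le D\le p-1$. Put*

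$$\Delta_n(u)=c_1n\sqrt D\,e^{-u\sqrt D}.$$

(i) *(Selection) If $0<b\le B/(2L)$, there are $L+1$ models in $\Theta(p,D,b)$ with distinct supports such that $\mathrm{TV}(P_0,P_i)\le\Delta_n\{2(B-Lb)\}$ for $i=1,\ldots,L$.*

(ii) *(Estimation) If $0<a\le B/2$, there are two models in $\Theta(p,D,B-a)$ whose coefficient vectors differ by $a$ in maximum norm, with $\mathrm{TV}(P_0,P_1)\le\Delta_n\{2(B-a)\}$.*

(iii) *(One interaction) There are two models in $\Theta(p,D,B/2)$, one with $\alpha_{12}=0$ and one with $\alpha_{12}=B$, such that $\mathrm{TV}(P_0,P_1)\le\Delta_n(B)$. All their other coefficients agree, and both baseline hazards take values in $[e^{-B},e^B]$.*

By part (iii), a single prespecified interaction of the largest permitted size can be undetectable when $D$ is of order $(\log n)^2$. This holds even if every other coefficient is known. Parts (i) and (ii) give a larger exponent by using baseline hazards that are large near time zero, although their integrals stay bounded.

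Theorem 3, proved in Appendix 4, shows that the exponent $2B\sqrt D$ is the worst possible.

**Theorem 3.** *Let $\eta\in\Theta(p,D,b)$ for some $b>0$.*

(i) *Under (C1)–(C3), for every $\epsilon>0$ there is $c>0$, depending only on $\epsilon$, $B$ and the constant in (C3), such that*

$$\lambda_{\min}\{I(\eta)\}\ge c\,p^{-5}\exp\{-(2+\epsilon)B\sqrt D\}.$$

(ii) *Under (C1), if there is no censoring and $\Lambda_0(\infty)=\infty$, then $\lambda_{\min}\{I(\eta)\}\ge e^{-6B}/(4p^4)$.*

Thus exponentially small information requires both interactions and censoring. For comparison, bounding the linear predictor by $\|\eta\|_1$ leads to an exponent of order $BpD$.

The following oracle property needs no eigenvalue assumption and allows the linear predictor to be unbounded as $n$ grows. It is proved in Appendix 5.

**Theorem 4.** *Assume (C1)–(C3). Fix $\epsilon\in(0,1)$, $\nu\ge8/\epsilon$ and $\lambda_\beta,\lambda_\gamma>0$. There is $\kappa>0$ with the following property. Suppose that*

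$$p_n\le n^\kappa,\qquad b_n\ge n^{-\kappa},\qquad 2B\sqrt{D_n}\le(1-\epsilon)\log n .$$

*Take any sequence of models in $\Theta(p_n,D_n,b_n)$, with coefficients $\eta_0$ and support $A$. Then, as $n\to\infty$:*

(i) *(Sparsity) With probability tending to 1, $\tilde\eta$ and $\hat\theta$ exist, and every global minimizer satisfies $A(\hat\eta)=A$ and $\|\hat\eta-\eta_0\|\le n^{-\epsilon/8}$.*

(ii) *(Asymptotic normality) For any deterministic unit vectors $a_n$,*

$$\sqrt n\,a_n^TI_{AA}(\eta_0)^{1/2}(\hat\eta_A-\eta_{0A})\xrightarrow{d}N(0,1).$$

Part (ii) concerns the hazard coefficients $(\beta,\alpha)$, and we make no normality claim for $\hat\gamma$. Combining Theorems 2 and 4 gives our main result, whose proof closes Appendix 5.

**Corollary 1.** *Assume (C1)–(C3). Let $D_n\le p_n-1$, $b_n\to0$ and $\log(p_n/b_n)=o(\log n)$. Then*

$$\inf_{\hat A}\ \sup\ P\{\hat A\neq A(\eta)\}\longrightarrow
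\begin{cases}0&\text{if }\limsup 4B^2D_n/(\log n)^2<1,\\[2pt] 1&\text{if }\liminf 4B^2D_n/(\log n)^2>1,\end{cases}$$

*where the infimum is over all selection procedures and the supremum is over models in $\Theta(p_n,D_n,b_n)$. Uniformly consistent estimation of $\eta$ in maximum norm is possible in the first case and impossible in the second. The statement on estimation also holds for constant $b_n=b\in(0,B)$.*

## 4. Construction of indistinguishable models

Let $r=\lfloor\sqrt{D+2}\rfloor$ and $m=r^2-1\le D+1$. Only the first $m$ covariates will be active.

*Step 1. Create risk levels.* Set $W=1+\sum_{j\le m}x_j$ and

$$F(x)=\sum_{j\le m}x_j+\sum_{j<k\le m}x_jx_k=\tfrac12(W^2-r^2). \tag{4}$$

Since $W\equiv r\pmod 2$, the nonnegative values of $F$ are $F_k=2k(r+k)$, attained when $|W|=r+2k$. They are more than $2r$ apart. All other values are at most $-2(r-1)$.

*Step 2. Let censoring remove the closely spaced levels.* Under $g=BF$ and $h_0=1$, subjects with $F<0$ are almost never seen to fail. The other subjects fail, with high probability, in disjoint time windows, one for each level $F_k$.

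*Step 3. Compensate in the baseline hazard.* A change of $g$ that is constant on each level can be cancelled by rescaling $h_0$ on the corresponding window. Subtracting $bF$ from $g$ is such a change. For a clique with one edge deleted, it turns the missing interaction into a nonzero one.

For part (iii) of Theorem 2, we give $x_1$ and $x_2$ weight $1/2$ in $W$. The parity of $W$ then determines $x_1x_2$, so this one interaction is itself constant on each level.

Events are plentiful in these models: the fraction of observed failures tends to $P\{|N(0,1)|>1\}\approx0.32$. For a numerical instance of part (iii), take $B=1$, $p=899$ and $C$ uniform on $(0,1)$. Lemma 1 in Appendix 3 bounds the distance between the laws of one observation by $112e^{-26}<5.8\times10^{-10}$. With $10^8$ subjects, every level 0.05 test of $\alpha_{12}=0$ therefore has power below 0.11 against a model with $\alpha_{12}=1$.

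## 5. Discussion

Theorem 2 does not contradict Wang et al. (2014), because our examples violate their condition (6). It shows that their regularity conditions cannot be replaced by bounded coefficients and an orthonormal design, at any polynomial growth rate of $p$, unless the interaction graph is also restricted. Corollary 1 gives the exact restriction needed on its maximum degree.

Criterion (3) is not convex, but attaining the threshold does not depend on minimizing it. By (12) in Appendix 5, thresholding $\tilde\eta$ at $n^{-\epsilon/8}$ also selects consistently under the conditions of Theorem 4. We have not shown that the original choice $\nu=1$ reaches the threshold.

The threshold is a worst-case statement. The examples use the lattice structure of binary covariates, and their many bounded effects add up to very large hazard ratios. They do not cover continuous covariates or typical coefficient vectors. Finally, for fixed $b\le B/2$, our bounds place the limit of consistent selection between $(\log n)^2/(4B^2)$ and $(\log n)^2/\{4(B-b)^2\}$. The exact constant in that case remains open.

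## Appendix 1: Regularity conditions

(C1) $X$ is uniform on $\{-1,1\}^p$.

(C2) $C$ is independent of $(X,T)$ and has a fixed law on $(0,\tau]$, where $\tau<\infty$.

(C3) $\Lambda_0(\tau)\le K$ and $P\{\Lambda_0(C)\ge1/K\}\ge1/K$.

To specify $K$, choose $t_*>0$ with $P(C\ge2t_*)\ge1/2$, and fix any $K\ge\max(2,\ e^B\tau+1,\ e^B/t_*)$. Then (C3) holds whenever

$$\Lambda_0(\tau)\le e^B\tau+1\quad\text{and}\quad h_0\ge e^{-B}\text{ on }(t_*,\infty). \tag{5}$$

In particular, it holds for $h_0=1$.

We realize the failure time as $T=\inf\{t:\Lambda_0(t)e^{g(X)}\ge\mathcal E\}$, where $\mathcal E$ is standard exponential and independent of $(X,C)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

## Appendix 2: Proof of Theorem 1

On $\{\delta=1\}$ we have $g(X)+\log\Lambda_0(T)=\log\mathcal E$. In (2), take $v=\eta$ and $\phi(t)=E\log\mathcal E-\log\Lambda_0(t)$. This gives $\eta^TI\eta\le\operatorname{var}(\log\mathcal E)=\pi^2/6$, which is (i).

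For (ii), let $\lambda=\lambda_{\min}(\mathcal I_a)$, and assume $\lambda>0$. Differentiating $\alpha_{jk}=\gamma_{jk}\beta_j\beta_k$ shows that $\Gamma$ maps the vector $(\beta,-\gamma)$, restricted to $A$, to $\eta_A$. Hence $\lambda\|\beta\|^2\le\pi^2/6$ by (i).

Taking $\phi=0$ in (2) shows that the diagonal entry of $\mathcal I_a$ for $\gamma_{jk}$ is at most $m_4\beta_j^2\beta_k^2$. Summing over the $s$ interactions gives

$$s\lambda\le\tfrac12m_4\|\beta\|^4\le\frac{m_4\pi^4}{72\lambda^2}.\qquad\blacksquare$$

## Appendix 3: Proof of Theorem 2

**Lemma 1.** *Let $R\ge B$ and $G\ge1$, and suppose that $\vartheta:=Ge^{2R-G}\le\min(1/2,t_*)$. Let $g_0,g_1$ be functions on $\{-1,1\}^p$. Suppose that this set is partitioned into strata $\mathcal S_{-1},\mathcal S_0,\ldots,\mathcal S_{k_*}$ such that:*

(a) *on $\mathcal S_k$, for $k\ge0$, we have $g_0=u_k+\rho(x)$ and $g_1=v_k+\rho(x)$, with $|\rho|\le R$;*

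(b) *$u_0=0$, $|v_0|\le B$, $u_{k+1}-u_k\ge G$ and $v_{k+1}-v_k\ge G$;*

(c) *on $\mathcal S_{-1}$, both $g_0$ and $g_1$ are at most $R-G$.*

*Then there is a baseline hazard $h_1$ that satisfies (C3), takes only the values $e^{u_k-v_k}$, and has the following property. The laws of one observation under $(g_0,1)$ and $(g_1,h_1)$ are within total variation distance*

$$\max\{4\vartheta,\ (e^B\tau+1)e^{R-G}\}.$$

*Proof.* Put $t_0=\infty$, $t_k=Ge^{R-u_k}$ for $1\le k\le k_*$, and $t_{k_*+1}=0$. Define $h_1=e^{u_k-v_k}$ on the window $(t_{k+1},t_k]$. Its integral satisfies

$$\Lambda_1(t_{k+1})\le\sum_{i>k}t_ie^{u_i-v_i}=Ge^R\sum_{i>k}e^{-v_i}\le2Ge^{R-G-v_k}. \tag{6}$$

In particular, $\Lambda_1(t_1)\le2\vartheta\le1$. Also $t_1\le\vartheta\le t_*$, and $h_1=e^{-v_0}\in[e^{-B},e^B]$ after $t_1$. So $h_1$ satisfies (5).

The law of $(X,C)$ is the same in both models, so we may condition on $X=x$.

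Let $x\in\mathcal S_k$ with $k\ge0$. The cumulative hazard at $t_{k+1}$ is at most $\vartheta$ in model 0, and at most $2\vartheta$ in model 1 by (6). On $(t_{k+1},t_k]$, the two hazards both equal $e^{u_k+\rho(x)}$. The densities of $T$ therefore satisfy $f_1\ge e^{-2\vartheta}f_0$ on this window.

In model 0, the probability of failing before the window is at most $\vartheta$. The probability of surviving past it is at most $e^{-G}\le\vartheta$. Hence

$$\int\min(f_0,f_1)\ge e^{-2\vartheta}(1-2\vartheta)\ge1-4\vartheta .$$

Now let $x\in\mathcal S_{-1}$. In both models, $P(T\le\tau\mid x)\le(e^B\tau+1)e^{R-G}$. When $T>\tau$, the observation is $(x,C,0)$. This gives the second term in the maximum. $\square$

We apply the lemma three times, with $r$ and $m$ as in Section 4. In each case the first $m$ main effects are nonzero and no other covariate appears. Heredity therefore holds, and the degree is at most $m-1\le D$.

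*Part (i).* For $i=0,\ldots,L$, let

$$g_i=(B-ib)F+\rho,\qquad \rho(x)=\sum_{j=0}^L(jb-B)\,x_1x_{j+2}.$$

This is well defined once $m\ge L+2$. For $0\le j\le L$, the coefficient of $x_1x_{j+2}$ in $g_i$ is $(j-i)b$. All other coefficients among the first $m$ covariates equal $B-ib\in[B/2,B]$. So the coefficient vectors lie in $\Theta(p,D,b)$ and have distinct supports.

Take $\mathcal S_{-1}=\{|W|<r\}$ and $\mathcal S_k=\{|W|=r+2k\}$. By (4), the pair $(g_0,g_i)$ satisfies (a)–(c) with

$$u_k=BF_k,\quad v_k=(B-ib)F_k,\quad R=(L+1)B,\quad G=2(B-Lb)(r-1).$$

*Part (ii).* Use $g_0=BF$ and $g_1=(B-a)F$ with the same strata, $\rho=0$, $R=B$ and $G=2(B-a)(r-1)$.

*Part (iii).* Let $W'=1+(x_1+x_2)/2+\sum_{j=3}^mx_j$, so that $E(W'^2)=r^2-3/2$. Put

$$\rho=\tfrac{3B}4-\tfrac B4x_1x_2,\qquad g_0=\tfrac B2(W'^2-r^2)+\rho,\qquad g_1=g_0+Bx_1x_2 .$$

Expanding the square shows that $g_0$ has no constant term and has $\alpha_{12}=0$. Its other coefficients among the first $m$ covariates equal $B/2$ or $B$.

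The parity of the integer $W'$ determines $x_1x_2$. Thus $x_1x_2$ takes a constant value $s_k\in\{-1,1\}$ on $\mathcal S_k=\{|W'|=r+k\}$. On $\mathcal S_{-1}=\{|W'|<r\}$, both predictors are at most $-Br+5B/2$. Conditions (a)–(c) therefore hold with

$$u_k=\tfrac B2k(2r+k),\quad v_k=u_k+Bs_k,\quad R=B,\quad G=B(r-2).$$

The resulting $h_1$ takes only the values $e^{\pm B}$.

In each part, let $u\in[B,2B]$ be the argument of $\Delta_n$ in the statement. Then $u\sqrt D-4B\le G\le2B\sqrt{D+2}$. For large $D$, Lemma 1 applies and bounds the distance for one observation by $c_1\sqrt De^{-u\sqrt D}$. The distance for $n$ observations is at most $n$ times as large. $\blacksquare$

## Appendix 4: Proof of Theorem 3

We look for neighboring covariate vectors whose log hazards are close and are not so low that failures go unobserved. Closeness is a constraint on a linear form. The next lemma imposes this constraint while nearly preserving the means of quadratic polynomials. Its role resembles that of the approximate S-lemma of Ben-Tal et al. (2002).

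**Lemma 2.** *For $\epsilon\in(0,1)$ there are $D_\epsilon\ge1$ and $K_\epsilon$ with the following property. Let $D\ge D_\epsilon$, and let $a\in[-1,1]^d$ have at most $D$ nonzero entries. Then there is a probability measure $\mu$ on $\{-1,1\}^d$, with density at most $K_\epsilon$ relative to the uniform law, such that*

$$\mu\{|a^Ty|\le(1+\epsilon)\sqrt D\}=1,\qquad E_\mu y=0,\qquad\sum_{i\ne l}|E_\mu y_iy_l|\le\epsilon\sqrt D .$$

*Proof.* Let $\sigma=\|a\|\le\sqrt D$. Both measures below are invariant under $y\mapsto-y$, so $E_\mu y=0$.

Suppose first that $\sigma\le D^{3/8}$. Condition the uniform law on $|a^Ty|\le\sqrt D$. By Hoeffding's inequality, the discarded set has probability at most $2\exp(-D^{1/4}/2)$. For large $D$, the density is then at most 2, and $|E_\mu y_iy_l|\le4\exp(-D^{1/4}/2)$ for $i\ne l$. This expectation vanishes unless $a_ia_l\neq0$, which leaves at most $D^2$ pairs. The claim follows.

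Now suppose that $\sigma>D^{3/8}$. Put $c=a/\sigma$ and $V=c^Ty$, with $y$ uniform. Fix smooth, even, nonnegative and nonzero functions $\varphi_-$ and $\varphi_+$, supported in $\{|t|<1\}$ and $\{1<|t|<1+\epsilon\}$ respectively. For a standard normal variable $N$,

$$E\varphi_\pm''(N)=E\{(N^2-1)\varphi_\pm(N)\}.$$

This is negative for $\varphi_-$ and positive for $\varphi_+$.

Since $\max_i|c_i|\le D^{-3/8}$, the Berry–Esseen theorem applies uniformly in $a$. For large $D$, the same signs therefore hold with $V$ in place of $N$, and $E\varphi_\pm(V)$ is bounded below by a positive constant depending only on $\epsilon$. Choose a convex combination $\varphi$ of $\varphi_-$ and $\varphi_+$ with $E\varphi''(V)=0$. Let $\mu$ have density $\varphi(V)/E\varphi(V)$. The claims on the density and the support are immediate.

For $i\ne l$, put $V'=V-c_iy_i-c_ly_l$. Let $U,U'$ be uniform on $[-1,1]$, independent of each other and of $y$. Applying the fundamental theorem of calculus in $y_i$ and in $y_l$ gives

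$$E\{\varphi(V)y_iy_l\}=c_ic_l\,E\varphi''(V'+c_iU+c_lU').$$

The increments $c_iU+c_lU'$ and $c_iy_i+c_ly_l$ are centered, are independent of $V'$, and have variance at most $2/\sigma^2$. Taylor expansion about $V'$ therefore shows that the last expectation differs from $E\varphi''(V)=0$ by at most $2\|\varphi^{(4)}\|_\infty/\sigma^2$. Since $\|c\|_1^2\le D$,

$$\sum_{i\ne l}|E_\mu y_iy_l|\le\frac{2\|\varphi^{(4)}\|_\infty}{E\varphi(V)}\,D^{1/4}.$$

This is at most $\epsilon\sqrt D$ for large $D$. $\square$

*Step 1. Reduction to neighboring vectors.* Recovering coefficients through single-coordinate flips is a familiar device for graphical models (see Klivans and Meka, 2017). Fix $v$ and let $f=v^Tz$. Write $x^j$ for $x$ with coordinate $j$ flipped, and put

$$\partial_jf(x)=v_j+\sum_{k\ne j}v_{jk}x_k,$$

so that $|f(x)-f(x^j)|=2|\partial_jf(x)|$. The subdensity of an observed failure time given $X=x$ is

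$$\pi_x(t)=h_0(t)e^{g(x)}\exp\{-\Lambda_0(t)e^{g(x)}\}P(C\ge t).$$

Define the overlap $\omega_j(x)=\int\min(\pi_x,\pi_{x^j})\,dt$. For any number $\phi$,

$$\{f(x)-\phi\}^2+\{f(x^j)-\phi\}^2\ge2\{\partial_jf(x)\}^2.$$

Since $X$ and $X^j$ have the same law, (2) yields

$$v^TIv\ge E[\{\partial_jf(X)\}^2\omega_j(X)]. \tag{7}$$

For $j\neq k$, let $y$ denote the other $p-2$ coordinates. Suppose that for each ordered pair $(j,k)$ there is a set $\mathcal G$ of values of $y$, with uniform probability at least $\pi_*$, on which $\omega_j\ge\omega_*$ for all four values of $(x_j,x_k)$.

By (7), some $y\in\mathcal G$ then satisfies

$$|\partial_jf|\le\chi:=\{2v^TIv/(\pi_*\omega_*)\}^{1/2}\quad\text{at both }x_k=1\text{ and }x_k=-1 .$$

Subtracting the two values gives $|v_{jk}|\le\chi$. As this holds for every pair, the formula for $\partial_jf$ gives $|v_j|\le p\chi$. Hence $\|v\|^2\le2p^3\chi^2$, that is,

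$$\lambda_{\min}(I)\ge\frac{\pi_*\omega_*}{4p^3}. \tag{8}$$

*Step 2. Bounding the overlap.* Let $u\ge u'$ be the two values $g(x)$ and $g(x^j)$. By (C3), $P(C\ge t)\ge1/K$ whenever $\Lambda_0(t)<1/K$. Substituting $s=\Lambda_0(t)$ and using $1-e^{-t}\ge\min(1,t)/2$, we obtain

$$\omega_j(x)\ge\frac{e^{u'}}K\int_0^{1/K}e^{-se^u}ds\ge\frac{\min(e^{u'-u},e^{u'})}{2K^2}. \tag{9}$$

In the setting of part (ii), the same calculation over $(0,\infty)$ gives $\omega_j(x)\ge e^{u'-u}$.

*Step 3. Choosing $\mathcal G$.* Write

$$g(x)=g_*(y)+x_j\xi_j(y)+x_k\xi_k(y)+\beta_jx_j+\beta_kx_k+\alpha_{jk}x_jx_k .$$

Here $g_*$ collects the terms involving only $y$. The linear forms $\xi_j$ and $\xi_k$ each have at most $D$ nonzero coefficients, all bounded by $B$.

For part (i), we may assume $\epsilon<1$. We may also assume $D\ge D_\epsilon$, since raising $D$ to $D_\epsilon$ only changes the constant $c$. Put $w=B\sqrt D$, and apply Lemma 2 to the coefficients of $\xi_j/B$. Then $|\xi_j|\le(1+\epsilon)w$ holds $\mu$-almost surely, and

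$$|E_\mu g_*|\le\epsilon w,\qquad E_\mu\xi_k^2\le B^2D+B^2\epsilon\sqrt D\le(1+\epsilon)^2w^2 .$$

Therefore $\Psi=g_*-|\xi_k|+(1+3\epsilon)w$ satisfies $E_\mu\Psi\ge\epsilon w$. Also $\Psi\le Bq+4w\le(q+4)w$, so $\mu(\Psi\ge0)\ge\epsilon/(q+4)$. It follows that

$$\mathcal G=\{\Psi\ge0,\ |\xi_j|\le(1+\epsilon)w\}$$

has uniform probability at least $\pi_*=\epsilon/\{K_\epsilon(q+4)\}$.

For $y\in\mathcal G$ and every $(x_j,x_k)$,

$$|g(x)-g(x^j)|\le2(1+\epsilon)w+4B,\qquad g(x)\ge-(2+4\epsilon)w-3B .$$

By (9), we may take $\omega_*=(2K^2)^{-1}\exp\{-(2+4\epsilon)w-4B\}$. Part (i) follows from (8) on replacing $\epsilon$ by $\epsilon/4$.

For part (ii), take $\mathcal G=\{|\xi_j|\le B\}$, for which $\omega_*=e^{-6B}$ is valid. Pass from a uniform $y$ to $-y$ by flipping the coordinates in a fixed order. The form $\xi_j$ goes from $\xi_j(y)$ to $-\xi_j(y)$ in steps of size at most $2B$, so the path meets $\mathcal G$. Each of its $p-1$ points is uniformly distributed. Hence we may take $\pi_*=1/p$, and (8) completes the proof. $\blacksquare$

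## Appendix 5: Proofs of Theorem 4 and Corollary 1

Put $J=nI(\eta_0)$, $\|v\|_J^2=v^TJv$ and $\zeta=n^{\epsilon/2}$. Theorem 3(i), applied with $\epsilon/2$, gives $\lambda_{\min}(J)\ge cn^{3\epsilon/4-5\kappa}$. This exceeds $\zeta$ when $\kappa<\epsilon/20$ and $n$ is large.

Write $x\lesssim y$ if $x\le n^{c'\kappa}y$ for large $n$, where $c'$ depends only on $\nu$. Thus $q$, $1/b_n$, $\log n$ and all constants are $\lesssim1$. The notation is used finitely often, and we choose $\kappa$ so small that every factor $n^{c'\kappa}$ that occurs is at most $\zeta^{1/100}$.

Replacing $(T_i,C_i)$ by $(\mathcal E_ie^{-g(X_i)},\Lambda_0(C_i))$ leaves $I$ unchanged, and almost surely leaves $l_n$ unchanged. We may therefore assume that $h_0=1$ and $C\le K$.

Let $w_i(s)=1\{\min(T_i,C_i)\ge s\}e^{g(X_i)}$ and $S=\sum_iw_i$. Let $\bar Z(s)$ and $V(s)$ be the mean and covariance of the $Z_i$ under the weights $w_i/S$, both set to zero if $S=0$. Let $M_i$ be the counting process martingale of subject $i$, and $\bar M=\sum_iM_i$. Note that $e=E(w_1Z_1)/Ew_1$. Time integrals run over $\{s:P(C\ge s)>0\}\subset[0,K]$.

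*Step 1. Risk set averages.* We show that

$$\mathcal R:=E\int S\|\bar Z-e\|^2ds\le16q(2Bq+K+p)\lesssim1. \tag{10}$$

Fix $s$, and put $m_1=nEw_1$ and $m_2=nEw_1^2$. We have

$$S\|\bar Z-e\|^2=S^{-1}\Big\|\sum_iw_i(Z_i-e)\Big\|^2,$$

where the summands are independent and centered. The event $\{S\ge m_1/2\}$ therefore contributes at most $8qm_2/m_1$ to the expectation.

On the complement, the integrand is at most $4qS\le2qm_1$. By Chebyshev's inequality, the complement has probability at most $4m_2/m_1^2$. The whole expectation is thus at most $16qm_2/m_1$.

Since censoring is independent, $m_2/m_1=-(\log\Phi)'(s)$, where $\Phi(s)=E\{e^g\exp(-se^g)\}$. Now $|g|\le Bq$, so $\Phi(0)\le e^{Bq}$. Since $Eg=0$, some $x$ has $g(x)\le0$, and so $\Phi(K)\ge2^{-p}e^{-Bq-K}$. Integrating over $[0,K]$ proves (10).

*Step 2. Score and Hessian.* Let $U=\nabla l_n(\eta_0)$ and $H(\eta)=-\nabla^2l_n(\eta)$. Put

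$$\psi_i=\int(Z_i-e)\,dM_i,\qquad \Sigma_i=\int w_i(Z_i-e)^{\otimes2}ds,$$

so that $E\psi_i^{\otimes2}=E\Sigma_i=I(\eta_0)$. The usual formulas $U=\sum_i\int(Z_i-\bar Z)\,dM_i$ and $H(\eta_0)=\int V(S\,ds+d\bar M)$ give

$$U=\sum_i\psi_i-\int(\bar Z-e)\,d\bar M,\qquad
H(\eta_0)=\sum_i\Sigma_i-\int S(\bar Z-e)^{\otimes2}ds+\int V\,d\bar M .$$

In particular, $E\|U-\sum_i\psi_i\|^2=\mathcal R$ and $EU^{\otimes2}=E\int VS\,ds\preceq J$.

For a matrix $\Sigma$, write $\Sigma^\circ=J^{-1/2}\Sigma J^{-1/2}$. We bound the three terms of $H(\eta_0)^\circ$ in turn.

For the first, let $k(s)=\|J^{-1/2}\{Z_1-e(s)\}\|^2\le4q/\zeta$. Then $\operatorname{tr}\Sigma_1^\circ=\int w_1k\,ds$, which has mean $q/n$. Given the history at time $s$, the expectation of $\int_s^\infty w_1$ is at most 1, because a subject fails at most once. Hence

$$E\Big\|\sum_i\Sigma_i^\circ-\mathrm{Id}\Big\|_F^2\le nE\Big(\int w_1k\,ds\Big)^2\le\frac{8q}\zeta\,nE\int w_1k\,ds=\frac{8q^2}\zeta .$$

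The second term has expected norm at most $\mathcal R/\zeta$. For the third, $\|V^\circ\|_F\le\operatorname{tr}V^\circ\le q/\zeta$, so

$$E\Big\|\int V^\circ d\bar M\Big\|_F^2\le\frac q\zeta\,E\int S\operatorname{tr}V^\circ\,ds\le\frac{q^2}\zeta .$$

By Markov's inequality, with probability tending to 1,

$$u:=\|J^{-1/2}U\|\le\sqrt q\log n\quad\text{and}\quad\|H(\eta_0)^\circ-\mathrm{Id}\|\le\zeta^{-1/3}.$$

We work on this event.

*Step 3. Localization.* Since the entries of $Z_i$ are $\pm1$, Lemma 3.2 of Huang et al. (2013) states that

$$e^{-4\|v\|_1}H(\eta_0)\preceq H(\eta_0+v)\preceq e^{4\|v\|_1}H(\eta_0).$$

If $\|v\|_J\le\zeta^{1/8}$, then $\|v\|_1\le\sqrt q\,\zeta^{-3/8}$. On this ball, for large $n$,

$$(1-\zeta^{-1/4})J\preceq H(\eta_0+v)\preceq(1+\zeta^{-1/4})J, \tag{11}$$

and hence $l_n(\eta_0+v)-l_n(\eta_0)\le u\|v\|_J-\|v\|_J^2/4$.

For $0\le t\lesssim1$, consider the convex set $\{v:l_n(\eta_0+v)\ge l_n(\eta_0)-t\}$, which contains 0. Its points inside the ball satisfy $\|v\|_J\le4u+2\sqrt t<\zeta^{1/8}$. By convexity, all its points do. Taking $t=0$ shows that $\tilde\eta$ exists and is unique, and that

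$$\|\tilde\eta-\eta_0\|\lesssim\zeta^{-1/2},\qquad\sup l_n-l_n(\eta_0)\le u^2\lesssim1. \tag{12}$$

In particular, the coordinates of $\tilde\eta$ in $A$ have absolute values in $[b_n/2,2B]$.

*Step 4. Sparsity.* Let $\Pi(\theta)$ be the total penalty in (3). A global minimizer exists because $-l_n\ge0$ and $\Pi$ is coercive.

Let $\theta_0$ represent $\eta_0$, with $\gamma_{0jk}=0$ whenever $\alpha_{0jk}=0$. By Step 3, $\Pi(\theta_0)\lesssim1$. The inequality $Q_n(\hat\theta)\le Q_n(\theta_0)$ gives

$$\Pi(\hat\theta)\le\Pi(\theta_0)+u^2\lesssim1,\qquad l_n(\hat\eta)\ge l_n(\eta_0)-\Pi(\theta_0).$$

Step 3 now yields $\|\hat\eta-\eta_0\|_J\lesssim1$. Thus $\|\hat\eta-\eta_0\|\le n^{-\epsilon/8}$, and the coordinates of $\hat\eta$ in $A$ have absolute values in $[b_n/2,2B]$.

Let $\Pi_j$ and $\Pi_{jk}$ be the individual terms of $\Pi(\hat\theta)$, and let $\Pi^c$ be the sum of those indexed outside $A$. Once $\min(\lambda_\beta,\lambda_\gamma)\log n\ge1$,

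$$|\hat\beta_j|\le\Pi_j|\tilde\beta_j|^\nu,\qquad|\hat\alpha_{jk}|\le\Pi_j\Pi_k\Pi_{jk}|\tilde\alpha_{jk}|^\nu .$$

Together with (12), these give $\|\hat\eta_{A^c}\|_1\lesssim\zeta^{-\nu/2}\Pi^c\le n^{-2}\Pi^c$.

Now set every coordinate of $\hat\theta$ outside $A$ to zero. Because $\eta_0$ obeys strong heredity, this leaves $\hat\eta_A$ unchanged and sets $\hat\eta_{A^c}$ to zero. The penalty falls by $\Pi^c$. Since $\|\nabla l_n\|_\infty\le2n$ everywhere, $l_n$ changes by at most $2n\|\hat\eta_{A^c}\|_1\le\Pi^c/2$. Minimality forces $\Pi^c=0$, which proves (i).

*Step 5. Asymptotic normality.* Near $\hat\eta_A$, the correspondence between $\theta_A$ and $\eta_A$ is a diffeomorphism. As a function of $\eta_A$, the penalty is smooth there, and its gradient satisfies $\|\nabla\Pi\|\lesssim1$. Stationarity gives

$$U_A-\bar H_{AA}(\hat\eta_A-\eta_{0A})=\nabla\Pi,$$

where $\bar H$ is the average of $H$ over the segment from $\eta_0$ to $\hat\eta$. The bounds (11) pass to principal submatrices, and $\|\hat\eta-\eta_0\|_J\lesssim1$. Therefore

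$$\big\|J_{AA}^{1/2}(\hat\eta_A-\eta_{0A})-J_{AA}^{-1/2}U_A\big\|\lesssim\zeta^{-1/4}.$$

By Step 2, replacing $U_A$ by $\sum_i\psi_{iA}$ adds an error of mean square at most $\mathcal R/\zeta\to0$.

The variables $y_{ni}=a_n^TJ_{AA}^{-1/2}\psi_{iA}$ are independent and centered, and their variances sum to 1. Since $\int w_i\,ds\le\mathcal E_i$,

$$|y_{ni}|\le2(q/\zeta)^{1/2}(1+\mathcal E_i)\le n^{-\epsilon/8}(1+\mathcal E_i).$$

The exponential tail of $\mathcal E_i$ gives $nE[y_{n1}^21\{|y_{n1}|>t\}]\to0$ for every $t>0$. Part (ii) follows from the Lindeberg–Feller theorem. $\blacksquare$

*Proof of Corollary 1.* In the first case, the conditions of Theorem 4 hold for some $\epsilon$ and all large $n$. That theorem applies along every sequence of models, so its conclusions on selection and estimation are uniform over the class.

In the second case, $\log n\le2B\sqrt{D_n}/(1+\epsilon)$ for some $\epsilon>0$ and all large $n$. Fix $L$. Since $b_n\to0$, the distances in Theorem 2(i) tend to zero. The $L+1$ supports $A_0,\ldots,A_L$ are distinct, so every procedure satisfies

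$$\sum_{i=0}^LP_i(\hat A=A_i)\le\sum_{i=0}^LP_0(\hat A=A_i)+o(1)\le1+o(1).$$

Its maximum error probability is therefore at least $1-1/(L+1)-o(1)$, and $L$ is arbitrary.

For estimation, choose a fixed $a\in(0,B/2]$ so small that $B-a\ge b_n$ eventually and $B-a>B/(1+\epsilon)$. Theorem 2(ii) gives two models in the class whose coefficients differ by $a$, with $\mathrm{TV}(P_0,P_1)\to0$. Under one of them, any estimator has maximum-norm error at least $a/2$ with probability at least $1/2-o(1)$. $\blacksquare$
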